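\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\osc}{\mathop{\rm osc}}

\title{Pointwise Regression Estimation\\ from Stable and Ergodic Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function with a known variation bound can be estimated in $L_2$ from any stable sequence with bounded responses, and hence from any ergodic process with bounded responses. We ask whether it can be estimated at almost every point.

For ergodic processes it can, provided that the covariate distribution is known or has a density with a known modulus of continuity. A suitably stopped histogram converges almost everywhere, and in the case of a Lebesgue density it converges off a set of Hausdorff dimension zero wherever the density is positive. Almost everywhere convergence extends to every totally bounded class of regression functions.

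Two negative results delimit this one. For individual stable sequences no procedure converges almost everywhere, even with uniform covariates. For ergodic processes none does if the modulus of continuity is replaced by a bound, however small, on the variation of the density. The latter obstruction also applies to density estimation.
\end{abstract}

\section{Introduction}

A regression estimate is ordinarily consulted at one value of the covariate at a time. Convergence in $L_2$ says little about what happens there as data accumulate, since a small set of large errors may move about and return to every point infinitely often. For independent observations this can be prevented without any assumption on the regression function; see Devroye \cite{Dev} and Algoet and Gy\"orfi \cite{AG}.

For ergodic observations some prior knowledge is needed even for convergence in norm, as was shown by Adams and Nobel \cite{AN} for densities and by Nobel \cite{Nob} for regression. Yakowitz, Gy\"orfi, Kieffer and Morvai \cite{YGKM} assumed a known Lipschitz constant for the regression function $m$ and obtained pointwise consistency. Morvai, Kulkarni and Nobel \cite{MKN} assumed only a known bound on the variation of $m$ and obtained $L_2$ consistency. Their argument, like its counterpart for densities in \cite{NMK}, applies to every individual sequence whose averages over intervals converge. Such sequences are called stable.

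It is natural to ask whether the conclusion of \cite{YGKM} can be had under the hypothesis of \cite{MKN}. The answer depends on two things that play no part in the $L_2$ result. One is the regularity of the covariate density $p$. If $p$ has a known modulus of continuity, then pointwise estimation from ergodic data is possible, with no continuity assumption on $m$. If $p$ and $m$ only have known variation bounds, it is impossible. The other is stationarity. Our positive result is false for stable sequences, so it cannot be obtained from the stability of sample paths.

Other pointwise results for ergodic data, such as those of Delecroix and Rosa \cite{DR} and La\"{\i}b and Louani \cite{LL}, impose conditions on the distribution of an observation given the past. We impose none. Gy\"orfi, Morvai and Yakowitz \cite{GMY} showed that particular partitioning estimates fail pointwise. Our negative results concern all procedures and, unlike those of \cite{AN,Nob}, families for which estimation in norm is possible. Recent work on arbitrarily dependent responses by Hanneke \cite{Han} and Blanchard and Jaillet \cite{BJ} controls average prediction loss, not convergence at a point.

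Several familiar devices are used below. The expansion of a histogram in successive differences follows \cite{YGKM}, and the idea of waiting until a histogram looks regular comes from \cite{NMK,MKN}. The greedy covering in Lemma \ref{lem:cover} is that of Kamae \cite{Kam} and Katznelson and Weiss \cite{KW}. Theorem \ref{thm2} is a short adaptation of the splicing argument in \cite{MKN}. Theorem \ref{thm3} shares with \cite{AN,Nob} the plan of misleading a procedure in stages, but it needs a different construction, because every stage must obey the same variation bound.

Section 2 fixes the setting and Section 3 states the results. The proofs occupy Sections 4 to 6.

\section{The Deterministic and Ergodic Settings}

Covariates take values in $(0,1]$ unless otherwise stated. We write $\lambda$ for Lebesgue measure, $V(h)$ for the total variation of $h$ on $(0,1]$, and $\osc(h,A)=\sup_A h-\inf_A h$. Let $\pi_k$ be the partition of $(0,1]$ into the intervals $((i-1)2^{-k},i2^{-k}]$, and let $\pi_k[x]$ be the cell containing $x$.

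A \emph{block} is a set of times $B=(s,n]=\{s+1,\ldots,n\}$. Given data $(x_t,y_t)$, put
\[
\hat\mu_B(A)=\frac1{|B|}\sum_{t\in B} I\{x_t\in A\},\qquad
\hat\nu_B(A)=\frac1{|B|}\sum_{t\in B} y_t I\{x_t\in A\}.
\]
The histogram of level $k$ based on $n$ observations is
\[
\hat m_{k,n}(x)=\frac{\hat\nu_{(0,n]}(\pi_k[x])}{\hat\mu_{(0,n]}(\pi_k[x])}\qquad(0/0=0).
\]

Following \cite{MKN}, a sequence is \emph{stable}, with limiting distribution $\mu$ and limiting regression $m$, if $\hat\mu_{(0,n]}(A)\to\mu(A)$ and $\hat\nu_{(0,n]}(A)\to\int_A m\,d\mu$ for every interval and every singleton $A$.

By an \emph{ergodic process} we mean a stationary ergodic sequence $(X_t,Y_t)$. We write $P$ for its law, $\mu$ for the distribution of $X_1$, and $m(x)=E(Y_1\mid X_1=x)$. Almost every sample path of such a process is stable.

A \emph{procedure} is a sequence of Borel functions $\phi_n(x)=\phi_n(x:x_1,y_1,\ldots,x_n,y_n)$. It is \emph{consistent in measure} for a stable sequence if $\phi_n\to m$ in $\mu$-measure, and for an ergodic process if $\phi_n\to m$ in $(\mu\times P)$-measure. This is implied both by $L_2(\mu)$ consistency and by convergence almost everywhere.

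\section{Statement of Principal Results}

Suppose that the following are known:
\begin{itemize}
\item a probability measure $\rho$ on $(0,1]$;
\item an equicontinuous family $\D$ of functions $p:[0,1]\to[0,C]$;
\item a family $\F$ of Borel functions $m:(0,1]\to[-1,1]$ that is totally bounded in $L_1(\rho)$.
\end{itemize}
We consider ergodic processes with
\begin{equation}\label{model}
|Y_t|\le 1,\qquad d\mu=p\,d\rho\ \mbox{ for some } p\in\D,\qquad m\in\F .
\end{equation}
A known covariate distribution corresponds to $\rho=\mu$ and $\D=\{1\}$. By Helly's selection theorem, the family $\{m:|m|\le1,\ V(m)\le\alpha\}$ is totally bounded for every $\rho$. When $\F$ is this family and $\rho=\lambda$, we speak of the \emph{variation case}.

We now define the estimate. Norms are taken with respect to $\rho$, and dyadic cells of $\rho$-measure zero, which almost surely contain no data, are ignored. For levels $k_0<k_1<\cdots$, write $\Pi_j=\pi_{k_j}$. Let $E_j$ be conditional expectation given $\Pi_j$ under $\rho$, and let $r_j$ be the least positive $\rho$-measure of a cell of $\Pi_j$. Choose the levels successively so that, for all $p\in\D$ and $m\in\F$,
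\begin{align}
&\osc(p,A)<2^{-j-2}\quad\mbox{for } A\in\Pi_j, && j\ge0,\label{lev1}\\
&\|mp-E_j(mp)\|_1<8^{-j-1}r_{j-1}\quad\mbox{and}\quad k_j\ge j(j+k_{j-1}), && j\ge1.\label{lev2}
\end{align}
This is possible because the products $mp$ form a totally bounded subset of $L_1(\rho)$, on which the dyadic conditional expectations converge uniformly to the identity.

For a block $B$ put
\[
p_j^B(x)=\frac{\hat\mu_B(\Pi_j[x])}{\rho(\Pi_j[x])},\qquad
f_j^B(x)=\frac{\hat\nu_B(\Pi_j[x])}{\rho(\Pi_j[x])},\qquad
d_j^B=f_j^B-f_{j-1}^B .
\]
Let $j\ge2$. Call $B$ \emph{$j$-balanced} if $\|p_j^B-p_{j-2}^B\|_\infty<2^{-j}$. Call it \emph{$j$-regular} if it is $j$-balanced and
\begin{equation}\label{reg}
\|d_j^B\|_1<8^{-j}r_{j-2}.
\end{equation}
In the variation case we also require of a $j$-regular block that at most $M_j=C\alpha2^{j+1}$ cells of $\Pi_{j-1}$ contain a point at which $|d_j^B|>2^{-j}$. For each starting time $s\ge0$ let
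\[
\tau_j(s)=\min\{n>s:(s,n]\mbox{ is $j$-regular}\}.
\]

The times $\tau_j(0)$ are analogous to the stopping times of \cite{MKN}. We wait longer, until the same rule has stopped from nearly every starting point in the sample. Put $\gamma_j=2^{-j}r_{j-2}$, and call $n$ \emph{$j$-settled} if $(0,n]$ is $j$-balanced and
\[
\#\{0\le s<n:\tau_j(s)>n\}\le\gamma_j n .
\]
This can be decided from the first $n$ observations. Let $T_1=0$, and for $l\ge2$ let
\[
T_l=\min\{n>T_{l-1}: n\mbox{ is $j$-settled for all } 2\le j\le l\}.
\]
These times are finite by Lemma \ref{lem:finite}. The estimate is
\[
\tilde m_n=\hat m_{k_l,T_l}\qquad\mbox{for } T_l\le n<T_{l+1},\ l\ge2,
\]
with $\tilde m_n=0$ for $n<T_2$.

\begin{thm}\label{thm1}
For every ergodic process satisfying (\ref{model}), the following hold with probability one.
\begin{itemize}
\item[(a)] $\tilde m_n(x)\to m(x)$ for $\mu$-almost every $x$.
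\item[(b)] In the variation case, the set of $x$ such that $p(x)>0$ and $\tilde m_n(x)\not\to m(x)$ has Hausdorff dimension zero.
\end{itemize}
\end{thm}

\noindent{\bf Remark 1.} Since $|\tilde m_n|\le1$, the estimate is also $L_2(\mu)$ consistent. The proof of (a) applies unchanged to covariates in $(0,1]^d$.

\medskip
When $\mu$ is known, we obtain a pointwise form of Corollary 1 of \cite{MKN}.

\begin{cor}
Let a distribution $\mu$ on the real line and numbers $\alpha(1),\alpha(2),\ldots$ be given. There is a procedure that converges to $m$ $\mu$-almost everywhere, with probability one, for every ergodic process such that $X_1$ has distribution $\mu$, $Y_1$ is bounded, and the variation of $m$ on $(-i,i]$ is at most $\alpha(i)$ for each $i$.
\end{cor}

\noindent{\bf Proof:} Suppose first that an integer bound $D$ for $|Y_1|$ is known. Truncation at $\pm D$ does not increase variation, so we may assume $|m|\le D$. The admissible $m$ then form a totally bounded subset of $L_1(\mu)$, by Helly's theorem. Map the line homeomorphically onto $(0,1)$, divide the responses by $D$, and apply Theorem \ref{thm1}. In general, use at time $n$ the procedure for the least positive integer $D\ge\max_{t\le n}|Y_t|$. By ergodicity this $D$ is eventually constant and is an almost sure bound for $|Y_1|$. $\Box$

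\medskip
Theorem \ref{thm1} has no counterpart for individual sequences.

\begin{thm}\label{thm2}
Let $\{\phi_n\}$ be consistent in measure for every stable sequence with $y_t\in\{0,1\}$, limiting distribution $\lambda$, and $V(m)\le2$. Then there is such a sequence, with $m\equiv0$, for which $\limsup_n\phi_n(x)\ge1$ for almost every $x$.
\end{thm}

Nor can the equicontinuity of $\D$ be replaced by a variation bound.

\begin{thm}\label{thm3}
Let $v>0$. Let $\{\phi_n\}$ be consistent in measure for every ergodic process such that $Y_t\in\{0,1\}$, $X_t$ has a Lebesgue density $p$, and
\[
V(m)\le v,\qquad V(p)\le v .
\]
Then there is such a process, with $p\equiv1$ and $m$ constant, for which with probability one
\[
\limsup_n\phi_n(x)>m(x)\quad\mbox{for almost every } x.
\]
\end{thm}

\noindent{\bf Remark 2.} It follows that no procedure converges almost everywhere throughout either family. Moreover, every procedure with the $L_2$ guarantee of \cite{MKN} diverges almost everywhere on some ergodic process with uniform covariates and constant regression function.

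\medskip
A density with a known variation bound can be estimated in $L_1$ from ergodic data \cite{NMK}. The proof of Theorem \ref{thm3} shows that it cannot be estimated pointwise.

\begin{cor}\label{cor:dens}
Let $v>0$, and let the density estimates $\psi_n$ converge to $p$ in $(\lambda\times P)$-measure for every ergodic process $\{X_t\}$ on $(0,1]$ having a density $p$ with $V(p)\le v$. Then there is such a process, with $p\equiv1$, for which with probability one $\psi_n(x)\not\to1$ for almost every $x$.
\end{cor}

\section{Proof of Theorem \ref{thm1}}

Fix a process satisfying (\ref{model}) and write $f=mp$.

\begin{lem}\label{lem:finite}
With probability one, for each $j\ge2$, every $\tau_j(s)$ is finite and every sufficiently large $n$ is $j$-settled.
\end{lem}

\noindent{\bf Proof:} By the ergodic theorem, $p_i^{(s,n]}\to E_ip$ and $f_i^{(s,n]}\to E_if$ uniformly as $n\to\infty$, for all $i$ and $s$. By (\ref{lev1}) and (\ref{lev2}),
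\[
\|E_jp-E_{j-2}p\|_\infty<2^{-j},\qquad
\|E_jf-E_{j-1}f\|_1\le\|f-E_{j-1}f\|_1<8^{-j}r_{j-2}.
\]
In the variation case, all but at most $M_j$ cells $A\in\Pi_{j-1}$ satisfy $C\osc(m,A)\le2^{-j-1}$. On these cells
\[
|E_jf-E_{j-1}f|\le C\osc(m,A)+\osc(p,A)<2^{-j}.
\]
Hence $(s,n]$ is $j$-regular for all large $n$.

Now choose $u$ such that $P(\tau_j(0)>u)<\gamma_j$. The number of $s<n$ with $\tau_j(s)>n$ is at most $u+\#\{s<n:\tau_j(s)-s>u\}$. By the ergodic theorem this is less than $\gamma_jn$ for large $n$. $\Box$

\medskip
For $s\ge0$ define
\[
\xi_{j,s}(x)=I\bigl\{|d_j^{(s,\tau_j(s)]}(x)|>2^{-j}\bigr\},\qquad
\xi_j^*(x)=\sup_{n\ge1}\frac1n\sum_{s=0}^{n-1}\xi_{j,s}(x).
\]
For each $x$, the sequence $\xi_{j,s}(x)$ is stationary in $s$.

\begin{lem}\label{lem:cover}
If $n$ is $j$-settled and $\xi_j^*(x)\le\gamma_j$, then $|d_j^{(0,n]}(x)|\le9\cdot2^{-j}$.
\end{lem}

\noindent{\bf Proof:} Let $K_i(z)=I\{z\in\Pi_i[x]\}/\rho(\Pi_i[x])$. Fix $u\in\{-1,1\}$ and set
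\[
G_t=(1-uY_t)K_j(X_t)+(1+uY_t)K_{j-1}(X_t)-2K_{j-2}(X_t).
\]
The first two terms are nonnegative, so $G_t\ge-2/r_{j-2}$. Note that this bound involves only the coarsest of the three partitions. The average of $G_t$ over a block $B$ is
\[
-u\,d_j^B(x)+(p_j^B-p_{j-2}^B)(x)+(p_{j-1}^B-p_{j-2}^B)(x).
\]
Since $p_{j-1}^B-p_{j-2}^B=E_{j-1}(p_j^B-p_{j-2}^B)$, this average is within $2\cdot2^{-j}$ of $-u\,d_j^B(x)$ whenever $B$ is $j$-balanced.

Scan the sample from $s=0$ until $s=n$. If $\tau_j(s)\le n$ and $\xi_{j,s}(x)=0$, select the block $(s,\tau_j(s)]$ and move to $\tau_j(s)$. Otherwise skip observation $s+1$ and move to $s+1$. By the two hypotheses, at most $2\gamma_jn$ observations are skipped. On each selected block the average of $G_t$ is at least $-3\cdot2^{-j}$. Therefore
\[
\frac1n\sum_{t=1}^nG_t\ge-3\cdot2^{-j}-\frac{4\gamma_j}{r_{j-2}}=-7\cdot2^{-j}.
\]
As $(0,n]$ is $j$-balanced, $u\,d_j^{(0,n]}(x)\le9\cdot2^{-j}$. This holds for both signs $u$. $\Box$

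\medskip
\noindent{\bf Proof of Theorem \ref{thm1}:} Call $x$ \emph{exceptional} if $\xi_j^*(x)>\gamma_j$ for infinitely many $j$. Suppose that $x$ is not exceptional. For all large $J$ and all $l>J$, Lemma \ref{lem:cover} and the balance conditions give, with $B=(0,T_l]$,
\[
|f_l^B(x)-f_J^B(x)|\le9\cdot2^{-J},\qquad |p_l^B(x)-p_J^B(x)|\le2\cdot2^{-J}.
\]
On an event of probability one that does not depend on $x$, we have $f_J^B(x)\to E_Jf(x)$ and $p_J^B(x)\to E_Jp(x)$ as $l\to\infty$. Also $E_Jp\to p$ uniformly. It follows that
\begin{equation}\label{conv}
\hat m_{k_l,T_l}(x)=\frac{f_l^B(x)}{p_l^B(x)}\to m(x)
\end{equation}
at every non-exceptional $x$ such that $p(x)>0$ and $E_Jf(x)\to f(x)$.

(a) By (\ref{reg}) and Markov's inequality, $\int\xi_{j,0}\,d\rho\le4^{-j}r_{j-2}$. The maximal ergodic inequality gives $P(\xi_j^*(x)>\gamma_j)\le E\xi_{j,0}(x)/\gamma_j$. Integrating in $x$,
\[
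(\rho\times P)(\xi_j^*>\gamma_j)\le2^{-j}.
\]
By the Borel--Cantelli lemma, the exceptional set is almost surely $\rho$-null. By martingale convergence, $E_Jf\to f$ $\rho$-almost everywhere. Thus (\ref{conv}) holds $\mu$-almost everywhere.

(b) For $A\in\Pi_{j-1}$ put $\xi_{j,s}(A)=\max_{x\in A}\xi_{j,s}(x)$, and define $\xi_j^*(A)$ from these variables as above. Regularity gives $\sum_A\xi_{j,0}(A)\le M_j$. Let $Z_j$ be the number of cells with $\xi_j^*(A)>\gamma_j$. By the maximal inequality,
\[
EZ_j\le M_j/\gamma_j=C\alpha\,2^{2j+1+k_{j-2}}.
\]
The growth condition in (\ref{lev2}) then shows that, almost surely, $\sum_jZ_j2^{-\beta k_{j-1}}<\infty$ for every $\beta>0$. An exceptional point lies in one of these $Z_j$ cells, each of length $2^{-k_{j-1}}$, for infinitely many $j$. So the exceptional set has dimension zero. Finally, $E_Jf(x)\to f(x)$ wherever $m$ is continuous, which excludes only countably many points. $\Box$

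\section{Proof of Theorem \ref{thm2}}

Fix $x_1,x_2,\ldots$ with limiting distribution $\lambda$. List the dyadic intervals in order of decreasing length as $A_1,A_2,\ldots$, and put $n_0=0$.

Suppose that $y_t$ has been chosen for $t\le n_{k-1}$. Continuing with $y_t=I\{x_t\in A_k\}$ gives a stable sequence with limiting regression $I_{A_k}$. Hence there is $n_k>kn_{k-1}$ such that
\[
\lambda\{x\in A_k:\phi_{n_k}(x)\le1-1/k\}\le2^{-k}.
\]
Keep these responses up to time $n_k$, and repeat.

Every $x$ belongs to infinitely many $A_k$, so the Borel--Cantelli lemma gives $\limsup_n\phi_n(x)\ge1$ almost everywhere. For $n_k<n\le n_{k+1}$,
\[
\frac1n\sum_{t=1}^ny_t\le\frac1k+\hat\mu_{(0,n]}(A_k)+\hat\mu_{(0,n]}(A_{k+1}).
\]
The right side tends to zero, because $\hat\mu_{(0,n]}\to\lambda$ uniformly over intervals. The sequence is therefore stable with $m\equiv0$. $\Box$

\section{Proof of Theorem \ref{thm3}}

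We first describe the idea. Mixing a little new data into a process raises its regression function by about $a$ on a short interval. Averaging over the location of that interval turns the rise into a rise on a longer interval, at no further cost. If this is done at $L$ nested scales, the same new data support moving peaks of height about $aL$.

For the peaks to reach enough points, no interval should be visited twice. But then the averaged rise is confined to the intervals already visited, and its variation is large. We level it by adding a copy of the old process whose covariates have been moved to the unvisited intervals. When the intervals are numerous and randomly ordered, this change cannot be detected from the observations on which the procedure has already been misled.

\medskip
Put $\epsilon=\min(1/2,v/2)$ and $\theta=(1+\epsilon/5)/(2+\eps)$, where $\eps=\epsilon/5$. A \emph{source} is a finite shift-invariant measure $Q$ on $((0,1]\times\{0,1\})^{\mathbb Z}$, and $\|Q\|$ is its total mass. The source has \emph{profile} $f$ if its one-dimensional marginal has density $f$ on $\{y=1\}$ and density $1$ on $\{y=0\}$. In that case $Q/\|Q\|$ has
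\begin{equation}\label{profile}
m=\frac{f}{1+f},\qquad p=\frac{1+f}{1+\int f\,d\lambda}.
\end{equation}
If $f\ge1$ and $V(f)\le3\epsilon$, then $V(m)\le v$, $V(p)\le v$ and $p\ge1/2$. We shall use the consistency of $\{\phi_n\}$ only for ergodic sources with such profiles.

For a finite union of intervals $A$, \emph{redrawing from $A$} means replacing covariates by independent uniform points of $A$. A source is \emph{flat} on an interval $A$ if it is unchanged when all $X_t$ with $X_t\in A$ and $Y_t=1$ are redrawn from $A$. Flatness passes to subintervals and is preserved by positive linear combinations. Let $U_A$ be $\lambda(A)$ times the law of an independent sequence with $X_t$ uniform on $A$ and $Y_t=1$. Adding $aU_A$ to a source adds $aI_A$ to its profile. The source $U_A$ is flat on $A$ and on every interval disjoint from $A$.

For a set $F$ of pairs $(x,\omega)$, where $\omega$ is a data sequence, write $Q[F]=(\lambda\times Q)(F)$. Call $F$ an \emph{$n$-event} if it depends only on $x$ and observations $1,\ldots,n$. A set $A\subseteq(0,1]$ also denotes the event $\{x\in A\}$. Let
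\[
H(n,n')=\{(x,\omega):\phi_t(x)>\theta\mbox{ for some } n<t\le n'\}.
\]

The following approximation is standard.

\begin{lem}\label{lem:renew}
Given a source $Q$, an integer $n$ and $\delta>0$, there is an ergodic source $\tilde Q$ with the same marginal, flat wherever $Q$ is flat, such that $|\tilde Q[F]-Q[F]|\le\delta$ for every $n$-event $F$.
\end{lem}

\noindent{\bf Proof:} We may assume $\|Q\|=1$. Cut the time axis between consecutive integers, independently with a small probability $\eta$. Fill the resulting blocks with independent samples from $Q$. The new process is stationary and has the same marginal. It is mixing, since two distant windows are separated by a cut with probability tending to one. Its first $n$ observations contain no cut with probability at least $1-n\eta$. Redrawing acts on each block separately, so flatness is preserved. $\Box$

\medskip
Fix an integer $L\ge2$, and put $a=\epsilon/L$ and $w=L^{-a}$. Define nondecreasing functions with values in $[0,1]$ by
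\begin{equation}\label{cdef}
c_0(b)=I\{b\ge1+\epsilon/4\},\qquad
c_{e+1}(b)=\frac wL\sum_{j=0}^{L-2}c_e\Bigl(b+\frac{awj}{L}\Bigr).
\end{equation}

\begin{lem}\label{lem:main}
Let $e\ge0$, and let $Q$ be a source whose profile $f$ satisfies $f\ge1$ and $V(f)+2ae\le3\epsilon$. Let $A$ be an interval on which $Q$ is flat and $f$ has the constant value $b$. For every $n$ and $\delta>0$ there are $n'>n$ and a source $Q'$ with profile $f+aI_A$ such that:
\begin{itemize}
\item[(i)] $Q'[F]\ge Q[F]-\delta$ for every $n$-event $F$;
\item[(ii)] $Q'[F\cap A\cap H(n,n')]\ge c_e(b)\,Q[F\cap A]-\delta$ for every $n$-event $F$;
\item[(iii)] $Q'$ is flat on each member of a finite partition of $A$ into intervals, and on every interval disjoint from $A$ on which $Q$ is flat.
\end{itemize}
\end{lem}

\noindent{\bf Proof:} We use induction on $e$. For $e=0$, take $\tilde Q$ from Lemma \ref{lem:renew} with error $\delta/2$, and set $Q'=\tilde Q+aU_A$. Only (ii) with $b\ge1+\epsilon/4$ needs proof. In that case the regression function of $\tilde Q$ on $A$ is $b/(1+b)>\theta$. Consistency gives $\tilde Q[A\setminus H(n,n')]\le\delta/2$ for large $n'$, and (ii) follows.

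Assume the lemma for $e$, and suppose that its hypotheses hold with $e+1$. Divide $A$ into $N$ equal intervals, called \emph{children}, where $N$ is a large multiple of $L$. Put $i_0=N/L$. We identify a set $S$ of children with its union, and write $|S|$ for the number of its members.

\smallskip
\emph{The levelling sources.} For $|S|<N$, obtain $R_S$ from $Q$ by redrawing from $A\setminus S$ all $X_t$ with $X_t\in A$ and $Y_t=1$. Its profile is $f$ outside $A$, zero on $S$, and $bN/(N-|S|)$ on $A\setminus S$. It is flat on each child, and on the intervals outside $A$ on which $Q$ is flat. By flatness, $R_\emptyset=Q$.

Let $\bar R_i$ be the average of $R_S$ over all $S$ with $|S|=i$. Then
\begin{equation}\label{birthday}
|\bar R_i[F]-Q[F]|\le\frac{\|Q\|\,n^2}{N-i}\qquad\mbox{for every $n$-event } F.
\end{equation}
To see this, condition on the sequence before redrawing. Under either $\bar R_i$ or $R_\emptyset$, the probability that two redrawn points among the first $n$ observations fall in the same child is at most $n^2/(N-i)$. Given that this does not happen, the redrawn points have the same distribution in the two cases, by symmetry.

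Define weights $w_{i_0}\le\cdots\le w_N=1$ by
\[
w_i=w_{i-1}+q_i,\qquad q_i=w_{i-1}\frac{a(N-i)}{b\,i\,N},\qquad i_0<i\le N.
\]
Since $b\ge1$ and $\sum_{i_0<i\le N}1/i\le\log L$, we have
\begin{equation}\label{weights}
w_{i_0}\ge\exp(-a\log L)=w,\qquad \sum_{i_0<i<N}\frac{q_i}{N-i}\le\frac{a\log L}{N}.
\end{equation}

\emph{The construction.} Let $\eta>0$ be small. For $i=i_0,\ldots,N$ we construct a time $n_i$, a number $h_i$, and a source $Q_S$ for each $S$ with $|S|=i$. Each $Q_S$ will have profile $f+h_iI_A$, will be flat on every child outside $S$, and will have property (iii). Begin with $n_{i_0}=n$, $h_{i_0}=0$ and $Q_S=Q$.

Suppose that stage $i-1$ is complete, with $0\le h_{i-1}\le a$. For $|S|=i-1$ and a child $s\notin S$, apply the induction hypothesis to $Q_S$ on the interval $s$, with time $n_{i-1}$ and error $\eta$. This is allowed because $V(f+h_{i-1}I_A)\le V(f)+2a$. Call the result $Q_{S,s}$, and let $n_i$ be the largest of the times obtained. For $|S|=i$ define $Q_S$ by
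\begin{equation}\label{rec}
w_iQ_S=\frac{w_{i-1}}{i}\sum_{s\in S}Q_{S\setminus s,\,s}+q_iR_S .
\end{equation}
The last term is omitted for $i=N$, where $q_N=0$.

Each summand has the required flatness properties, so $Q_S$ has them too. Its profile is $f$ outside $A$. By the choice of $q_i$, the profile has the same value on $S$ and on $A\setminus S$, namely
\[
b+h_i=\frac{w_{i-1}}{w_i}\Bigl(b+h_{i-1}+\frac ai\Bigr).
\]
Rearranging gives $w_ih_i=w_{i-1}h_{i-1}+w_{i-1}a/N$. Hence
\begin{equation}\label{height}
\frac{aw(i-i_0)}{N}\le h_i=\frac{a}{Nw_i}\sum_{l=i_0}^{i-1}w_l\le a ,
\end{equation}
and the construction can continue. At stage $N$ the only set is $S=A$. Put
\[
Q'=Q_A+(a-h_N)U_A,\qquad n'=n_N .
\]
This source has profile $f+aI_A$ and satisfies (iii).

\smallskip
\emph{Proof of (i).} Let $\bar Q_i$ be the average of the $Q_S$ with $|S|=i$. For an $n$-event $F$, (\ref{rec}) and the induction hypothesis give
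\[
w_i\bar Q_i[F]\ge w_{i-1}\bar Q_{i-1}[F]+q_i\bar R_i[F]-\eta .
\]
Summing over $i$, and using (\ref{birthday}) and (\ref{weights}),
\begin{equation}\label{errone}
Q'[F]\ge Q[F]-\frac{\|Q\|\,n^2a\log L}{N}-N\eta .
\end{equation}

\emph{Proof of (ii).} Dropping the terms $q_iR_S$ in (\ref{rec}) shows, by induction on $i$, that
\begin{equation}\label{dom}
w_iQ_S[F']\ge wQ[F']-N\eta\qquad\mbox{for $|S|=i$ and every $n$-event } F'.
\end{equation}
Fix an $n$-event $F$, and let $\Gamma_i$ be the average of $w_iQ_S[F\cap S\cap H(n,n_i)]$ over $|S|=i$. Let $|S|=i-1$ and $s\notin S$. Applying (i) of the induction hypothesis on $S$, and (ii) on $s$, we get
\begin{align*}
Q_{S,s}[F\cap(S\cup s)\cap H(n,n_i)]\ \ge\ & Q_S[F\cap S\cap H(n,n_{i-1})]\\
&+c_e(b+h_{i-1})\,Q_S[F\cap s]-2\eta .
\end{align*}
Multiply by $w_{i-1}$ and average over all such pairs $(S,s)$. Under this averaging $s$ is uniform among the $N$ children. So (\ref{rec}), and (\ref{dom}) with $F'=F\cap s$, give
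\[
\Gamma_i\ge\Gamma_{i-1}+\frac wN\,c_e(b+h_{i-1})\,Q[F\cap A]-(N+2)\eta .
\]
Divide the values $i-1=i_0,\ldots,N-1$ into $L-1$ consecutive groups of size $N/L$, numbered $j=0,\ldots,L-2$. By (\ref{height}), $h_{i-1}\ge awj/L$ in group $j$. Summing over $i$ and using (\ref{cdef}),
\begin{equation}\label{errtwo}
Q'[F\cap A\cap H(n,n')]\ge\Gamma_N\ge c_{e+1}(b)\,Q[F\cap A]-N(N+2)\eta .
\end{equation}
Choosing first $N$ large and then $\eta$ small makes the errors in (\ref{errone}) and (\ref{errtwo}) at most $\delta$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm3}:} Let $J_1,\ldots,J_L$ be independent and uniform on $\{0,\ldots,L-2\}$. Iterating (\ref{cdef}) gives
\[
c_L(1)=w^L\Bigl(1-\frac1L\Bigr)^L\Pr\Bigl\{\frac{aw}{L}\sum_{e=1}^LJ_e\ge\frac\epsilon4\Bigr\}.
\]
By symmetry, $\sum_eJ_e\ge L(L-2)/2$ with probability at least $1/2$. For large $L$ we have $w(1-2/L)\ge1/2$, so the displayed probability is at least $1/2$. Also $w^L=L^{-\epsilon}\ge L^{-1/2}$. Thus, for large $L$,
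\begin{equation}\label{yield}
c_L(b)\ge\frac1{8\sqrt L}\qquad\mbox{for all } b\ge1 .
\end{equation}
We shall take $L=r^2$ for $r=r_0,r_0+1,\ldots$, where $r_0\ge7$ is large enough for (\ref{yield}). The added masses $a=\epsilon r^{-2}$ are then summable, while the bounds (\ref{yield}) are not.

We construct times $n_r$ and ergodic sources $Q_r$ with constant profiles $b_r$, each flat on the members of some finite partition of $(0,1]$ into intervals. Let $n_{r_0}=1$, and let $Q_{r_0}$ be the independent source with profile $1$.

Given $Q_r$, apply Lemma \ref{lem:main} with $e=L=r^2$ to the intervals of its partition, one after another from left to right. Each application starts from the source and time produced by the preceding one. Property (iii) keeps the remaining intervals flat. The intermediate profiles have variation at most $a$, and $a+2aL\le3\epsilon$, so the lemma applies each time. Then apply Lemma \ref{lem:renew} at the last time produced. If the errors are small enough, we obtain $n_{r+1}>n_r$ and an ergodic source $Q_{r+1}$, with profile $b_{r+1}=b_r+\epsilon r^{-2}$, such that for every $n_r$-event $F$
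\begin{align}
Q_{r+1}[F]&\ge Q_r[F]-r^{-2},\label{st1}\\
Q_{r+1}[F\cap H(n_r,n_{r+1})]&\ge\frac{Q_r[F]}{8r}-r^{-2}.\label{st2}
\end{align}
Increase $n_{r+1}$ so that, outside a set of $Q_{r+1}$-measure $1/r$, the empirical distribution of the first $n_{r+1}$ observations is within Prokhorov distance $1/r$ of the normalized marginal.

Since $\|Q_{r+1}\|=\|Q_r\|+\epsilon r^{-2}$, applying (\ref{st1}) to $F$ and to its complement gives
\begin{equation}\label{cauchy}
|Q_{r+1}[F]-Q_r[F]|\le2r^{-2}\qquad\mbox{for every $n_r$-event } F.
\end{equation}
The finite-dimensional marginals therefore converge in total variation to those of a source $Q_\infty$. Its profile is a constant $b_\infty\le1+\epsilon/6$.

Fix $q\ge r_0$. For $r\ge q$ let $F_r$ be the complement of $H(n_q,n_r)$, and put $u_r=Q_r[F_r]$. By (\ref{st2}) and (\ref{cauchy}),
\[
u_{r+1}\le\Bigl(1-\frac1{8r}\Bigr)u_r+\frac3{r^2},
\]
so $u_r\to0$. By (\ref{cauchy}) again, $Q_\infty[F_r]\to0$. As $q$ was arbitrary,
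\begin{equation}\label{final}
\limsup_n\phi_n(x)\ge\theta>\frac{b_\infty}{1+b_\infty}\qquad(\lambda\times Q_\infty)\mbox{-almost everywhere.}
\end{equation}

It remains to obtain an ergodic process. By (\ref{cauchy}) and the choice of the $n_r$, the empirical distributions at times $n_r$ converge in $Q_\infty$-measure to the normalized marginal of $Q_\infty$. By the ergodic theorem they also converge almost everywhere to the marginal of the ergodic component. Hence almost every ergodic component of $Q_\infty/\|Q_\infty\|$ has $p\equiv1$ and $m\equiv b_\infty/(1+b_\infty)$. Almost every component also satisfies (\ref{final}), and any component with both properties is the required process. $\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{cor:dens}:} For the sources on which consistency was used, (\ref{profile}) gives $m=1-P(Y_1=0)/p$ and $p\ge1/2$. The procedure
\[
\phi_n(x)=1-\frac{1-n^{-1}\sum_{t\le n}Y_t}{\max\{\psi_n(x),1/2\}}
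\]
is therefore consistent in measure for them, and the preceding proof applies to it. On the resulting ergodic process, $\psi_n(x)\to1$ would imply $\phi_n(x)\to m(x)$. With probability one, this fails for almost every $x$. $\Box$

\end{document}
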